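# Quasi-variational inequalities, unsafeguarded multipliers, and sharp growth conditions for the sequential penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential penalty method of Pang and Fukushima solves a finite-dimensional quasi-variational inequality, with a continuous map and smooth convex constraints, through variational inequalities on a compact convex set. Its convergence theorem and the later refinements assume bounded multiplier estimates. We remove this assumption for a class of rules that includes the classical multiplier update, without imposing monotonicity. For several classes of problems, we characterize the nondecreasing divergent penalty sequences for which every accumulation point of every run is a solution. Geometric growth suffices when the constraint map is nonempty-valued and lower semicontinuous. It does not suffice under the extended Mangasarian–Fromovitz condition, which disproves a boundedness claim in the original paper. Under a Slater condition that exempts linear constraints with fixed coefficients, the classical multipliers obey a bound that is independent of the penalty parameters. The results apply to generalized Nash games and to remedial multi-leader-follower models.

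**Keywords:** Quasi-variational inequalities, generalized Nash equilibrium, augmented Lagrangian, multiplier safeguarding, error bounds, leader-follower games

## 1 Introduction

A standard way to solve a quasi-variational inequality (QVI), and in particular a generalized Nash game, is to penalize the constraints that move with the unknown. Pang and Fukushima [18] proposed such a method. Each iteration solves a variational inequality (VI) defined by a penalty parameter $\rho_k$ and a multiplier estimate $u^k$. Their Theorem 3 assumes that $\rho_k$ increases to infinity and that $\{u^k\}$ is bounded. It concludes that an accumulation point is a solution if it satisfies the extended Mangasarian–Fromovitz constraint qualification (EMFCQ).

Later work has weakened the constraint qualification. Kanzow [12] and Kanzow and Steck [13, 15] allowed inexact subproblem solutions and used the constant positive linear dependence condition. Bueno, Haeser and Rojas [5] used cone continuity; see also [4]. Kanzow and Steck [16, Section 6], working in Banach spaces, obtained convergence from nonemptiness and Mosco continuity of the constraint map. All these methods keep $\{u^k\}$ bounded by a safeguard. Exact penalty methods [1, 9] dispense with multiplier estimates but have nonsmooth subproblems, and the complexity results of [11] concern monotone games.

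More is known for optimization problems. Rockafellar [20] analyzed the classical multiplier update for convex programs as a dual proximal point iteration, and Dolgopolik [8] studied nonconvex problems through duality. Safeguards that expand during the run were introduced in [3, 7]. The example of Kanzow and Steck [14] shows that removing the safeguard can be harmful. A nonmonotone QVI has no dual objective function, and to our knowledge the only general statement about the classical update in this setting is the remark following Theorem 3 in [18]. It claims that the update is bounded whenever the EMFCQ holds at all accumulation points.

This paper develops a convergence theory that does not assume bounded multipliers. Let $\{\rho_k\}$ be nondecreasing and divergent, and put

$$S_k\equiv\sum_{j<k}\rho_j,\qquad \sigma_k\equiv S_k/\rho_k .$$

Each row below gives the necessary and sufficient condition on $\{\rho_k\}$ for accumulation points to be solutions, for all problems and runs that satisfy the hypothesis of that row.

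| Hypothesis | Condition | Theorems |
|---|---|---|
| EMFCQ at the accumulation point considered | $\sigma_k\to0$ | 3, 4 |
| EMFCQ at all accumulation points | $\liminf\sigma_k=0$ | 3, 4 |
| Relaxed Slater condition everywhere; classical update | none | 7 |
| Constraint map nonempty and lower semicontinuous at all accumulation points | $\sup\sigma_k<\infty$ | 9, 10 |
| The same everywhere, with a Hölder error bound of exponent $\theta\in(0,1]$ | $\sum_{j<k}\rho_j^{(2-2\theta)/(2-\theta)}=o(\rho_k)$ | 9, 10 |
| Games as in [18, Theorem 2]; subproblem errors $O(1/\rho_k)$ | $k=o(\rho_k)$ | 11 |

Theorem 4 disproves the remark in [18]. In particular, the remark fails for $\rho_{k+1}=2\rho_k$ and $\rho_{k+1}=10\rho_k$, the two rules used in that paper. Theorem 3 of [18] itself is unaffected. In the other direction, under the hypothesis of the fourth row, the safeguard can be deleted from the finite-dimensional version of the adaptive method of [16].

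The necessity statements concern the worst case over a class of problems. Their proofs use the freedom, present in [18], to select any solution of a subproblem. Example 5 shows that the failure under the EMFCQ with geometric growth persists when every subproblem has a unique solution.

## 2 The QVI and the penalty method

Let $F:\Re^n\to\Re^n$, $G:\Re^{2n}\to\Re^m$ and $H:\Re^n\to\Re^\ell$ be given, and define

$$\mathbf X\equiv\{x:H(x)\le0\},\qquad K(x)\equiv\{y\in\mathbf X:G(x,y)\le0\},\qquad g(x)\equiv G(x,x).$$

A point $x\in\mathbf X$ is *feasible* if $g(x)\le0$. It solves the QVI if it is feasible and $(y-x)^TF(x)\ge0$ for all $y\in K(x)$. The following is assumed throughout.

**Blanket assumption.** The set $\mathbf X$ is nonempty and compact. The functions $H_j$ and $G_i(x,\cdot)$, $x\in\mathbf X$, are convex and continuously differentiable. The maps $F$, $G$ and $\nabla_yG$ are continuous.

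In the examples we define $F(x)$ and $G(x,\cdot)$ only for $x\in\mathbf X$; they are extended by projecting $x$ onto $\mathbf X$. Boxes are described by their bound constraints. Norms are Euclidean, $z_+\equiv\max(0,z)$, and $z_-\equiv(-z)_+$.

**A penalty method.** Fix $M\ge0$ and $u^0\in\Re^m$. For $k=0,1,\dots$, given $\rho_k>0$, find $x^k\in\mathbf X$ such that, with $\lambda^k\equiv(u^k+\rho_kg(x^k))_+$,

$$(y-x^k)^T\Big[F(x^k)+e^k+\sum_{i=1}^m\lambda_i^k\nabla_yG_i(x^k,x^k)\Big]\ge0,\qquad\forall\,y\in\mathbf X, \tag{1}$$

where the errors $e^k$ tend to zero. Then choose $u^{k+1}$ with

$$\|u^{k+1}\|\le\max(M,\|\lambda^k\|). \tag{2}$$

The subproblems are solvable because $\mathbf X$ is compact and convex. A sequence generated in this way is a *run*. A run is *exact* if $e^k=0$ for all $k$. It is *classical* if $u^0\ge0$ and $u^{k+1}=\lambda^k$ for all $k$, which is the update (13) of [18]. Rule (2) covers the classical update and, for suitable $M$, every bounded sequence $\{u^k\}$.

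A *schedule* is a positive nondecreasing sequence $\rho_k\to\infty$. A point $\bar x\in\mathbf X$ is *stable* if $K(\bar x)\neq\emptyset$ and $K$ is lower semicontinuous at $\bar x$ relative to $\mathbf X$. In that case, whenever $x^k\to\bar x$ in $\mathbf X$ and $y\in K(\bar x)$, there are points $y^k\in K(x^k)$, defined for large $k$, with $y^k\to y$.

### 2.1 Basic estimates

Let $\Delta$ be the diameter of $\mathbf X$, let $\Gamma\equiv\max_{\mathbf X}\|g\|$, and let $L\equiv\max_{\mathbf X}\|F\|+\sup_k\|e^k\|$. We write

$$r^k\equiv\frac{\lambda^k-u^k}{\rho_k}=\max\Big(g(x^k),-\frac{u^k}{\rho_k}\Big),\qquad \zeta_k\equiv(\lambda^k)^Tg(x^k),\qquad b_k\equiv\max(M,\|u^k\|).$$

By (2), an estimate $\|\lambda^k\|\le\|u^k\|+\varepsilon$ with $\varepsilon\ge0$ implies $b_{k+1}\le b_k+\varepsilon$. The same holds for the squared quantities.

**Lemma 1** Every run satisfies $\|g(x^k)_+\|\le\|r^k\|$ and

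$$\zeta_k=(\lambda^k)^Tr^k=\frac{\|\lambda^k\|^2-\|u^k\|^2}{2\rho_k}+\frac{\rho_k}{2}\|r^k\|^2, \tag{3}$$

$$\zeta_k\le(y-x^k)^T(F(x^k)+e^k)+(\lambda^k)^TG(x^k,y),\qquad\forall\,y\in\mathbf X. \tag{4}$$

*Proof.* We have $r^k_i\ge g_i(x^k)$, with equality if $\lambda_i^k>0$. This gives the first assertion and the first equality in (3). The second equality is the identity $2\lambda^T(\lambda-u)=\|\lambda\|^2-\|u\|^2+\|\lambda-u\|^2$, familiar from proximal point analysis. To obtain (4), insert the convexity inequality $(y-x)^T\nabla_yG_i(x,x)\le G_i(x,y)-g_i(x)$ in (1). □

**Lemma 2** Let $x^k\to\bar x$ along a subsequence. Then $\bar x$ solves the QVI if either of the following holds along that subsequence:

(a) $\{\lambda^k\}$ is bounded and $r^k\to0$;

(b) $\bar x$ is stable, $\rho_k\to\infty$, and $\liminf\,(\|\lambda^k\|^2-\|u^k\|^2)/\rho_k\ge0$.

*Proof.* In case (a), $\bar x$ is feasible and $\zeta_k\to0$. It remains to pass to the limit in (4) with $y\in K(\bar x)$.

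In case (b), take any $y\in K(\bar x)$ and $y^k\in K(x^k)$ with $y^k\to y$. Lemma 1, applied with $y^k$, gives

$$\tfrac12\rho_k\|g(x^k)_+\|^2\le(y-\bar x)^TF(\bar x)+o(1).$$

Hence $g(\bar x)\le0$ and $(y-\bar x)^TF(\bar x)\ge0$. □

## 3 Convergence under the EMFCQ

The EMFCQ holds at $\bar x\in\mathbf X$ if some vector $d$ satisfies

$$d^T\nabla_yG_i(\bar x,\bar x)<0\ \text{ whenever } g_i(\bar x)\ge0,\qquad d^T\nabla H_j(\bar x)<0\ \text{ whenever } H_j(\bar x)=0 .$$

By Gordan's theorem of the alternative, this is condition (11) of [18].

**Theorem 3** Consider a run with a schedule $\{\rho_k\}$.

(a) If $\{u^k\}$ is bounded or $\sigma_k\to0$, then every accumulation point of $\{x^k\}$ that satisfies the EMFCQ solves the QVI.

(b) If $\liminf\sigma_k=0$ and all accumulation points satisfy the EMFCQ, then $\{u^k\}$ is bounded and all accumulation points solve the QVI.

*Proof.* We begin with a version of the argument in [18]. Suppose that, along a subsequence, $x^k\to\bar x$ and $u^k/\rho_k\to0$, and that the EMFCQ holds at $\bar x$. If $g_i(\bar x)<0$, then $\lambda^k_i=0$ eventually. Scale $d$ so that $y\equiv\bar x+d\in\mathbf X$, and use this $y$ in (1). The coefficients of the remaining $\lambda_i^k$ converge to negative numbers, so $\{\lambda^k\}$ is bounded along the subsequence. Thus $r^k\to0$, and $\bar x$ is a solution by Lemma 2(a).

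Since $\|\lambda^k\|\le\|u^k\|+\Gamma\rho_k$, we have

$$\|u^k\|/\rho_k\le b_0/\rho_k+\Gamma\sigma_k. \tag{5}$$

This proves (a).

Under the assumptions of (b), there exist $\eta>0$, $\Lambda\ge M$ and $k_0$ such that

$$k\ge k_0\ \text{ and }\ \|u^k\|\le\eta\rho_k\quad\Longrightarrow\quad\|\lambda^k\|\le\Lambda .$$

Otherwise there would be a convergent subsequence with $u^k/\rho_k\to0$ and $\|\lambda^k\|\to\infty$, contrary to the first paragraph. Enlarge $k_0$ so that $\Lambda\le\eta\rho_{k_0}$. By (5), some $k_1\ge k_0$ satisfies $\|u^{k_1}\|\le\eta\rho_{k_1}$. Induction gives $\|u^k\|\le\Lambda\le\eta\rho_k$ for all $k>k_1$, and (a) applies. □

Both growth conditions hold for $\rho_k=(k+1)!$. Both fail for $\rho_k=\gamma^k$ with $\gamma>1$, where $\sigma_k\to1/(\gamma-1)$. Neither can be weakened.

**Theorem 4** Let $\{\rho_k\}$ be a schedule.

(a) If $\limsup\sigma_k>0$, there are a QVI and an exact classical run with $u^0=0$ having an accumulation point that is stable, satisfies the EMFCQ, and is not a solution.

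(b) If $\liminf\sigma_k>0$, there are a solvable QVI satisfying the EMFCQ at every point of $\mathbf X$ and an exact classical run with $u^0=0$ such that $\|u^k\|\to\infty$ and no accumulation point is feasible.

*Proof.* (a) Let $\mathbf X=[-1,1]$, $F(x)=-x_-$ and $G(x,y)=x+x_-(y-x)$. The map of the $k$-th VI is

$$x\mapsto x_-\,[(u^k+\rho_kx)_+-1].$$

Fix $0<\varepsilon<\min(1,\limsup\sigma_k)$. If $u^k=1+\varepsilon\rho_k$, take $x^k=-\varepsilon$, so that $u^{k+1}=1$. If $u^k<1+\varepsilon\rho_k$, take the point $x^k\in(0,1]$ for which

$$u^{k+1}=\min(u^k+\rho_k,\,1+\varepsilon\rho_{k+1}).$$

By induction these are the only two cases, and in both the map vanishes at $x^k$. If the first case occurred only finitely often, we would have $S_k\le\varepsilon\rho_k+O(1)$, contrary to the choice of $\varepsilon$. Hence $-\varepsilon$ is an accumulation point. All constraints hold strictly there, so this point is stable and satisfies the EMFCQ. It is not a solution because $F(-\varepsilon)\neq0$.

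(b) Choose $\delta\in(0,1/4)$ such that $\rho_k/S_{k+1}\le1-4\delta$ for all $k\ge1$. Let $\mathbf X=[-3,3]$, let $\psi(x)$ be the projection of $|x|-1$ onto $[\delta,1-\delta]$, and define

$$F(x)=-2\rho_0(x-2)_+,\qquad g_1(x)=-\delta+(1+2\delta)\min(1,x_+),\qquad g_2(x)=g_1(-x),$$

$$G_1(x,y)=g_1(x)+(1-\psi(x))(y-x),\qquad G_2(x,y)=g_2(x)-\psi(x)(y-x).$$

The origin is a solution, and the EMFCQ holds at every $x\in\mathbf X$ with $d=-x$.

The point $x^0=3$ solves the first VI and gives $u^1=((1+\delta)\rho_0,0)$. For $k\ge1$ put $R_k=S_k+\delta\rho_0$ and $t_k=\rho_k/R_{k+1}$. Then $t_k\le1-4\delta$ and $t_1\ge1/3>\delta$. Starting from $p_1=1$, define

$$\begin{aligned}
p_{k+1}&=(1-t_k)p_k-t_k\delta, & x^k&=-1-p_{k+1}, &&\text{if } p_k\ge1/2,\\
p_{k+1}&=(1-t_k)p_k+t_k(1+\delta), & x^k&=1+p_{k+1}, &&\text{if } p_k<1/2 .
\end{aligned}$$

We claim that $p_{k+1}\in[\delta,1-\delta]$. In the first case, $p_{k+1}\ge2\delta-\delta=\delta$. Also $p_{k+1}\le(1-t_k)p_k\le1-\delta$, by $t_1>\delta$ when $k=1$ and by induction afterwards. The second case reduces to the first on replacing $p$ by $1-p$.

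It follows that $F(x^k)=0$ and $\psi(x^k)=p_{k+1}$. Moreover, $g(x^k)$ equals $(-\delta,1+\delta)$ in the first case and $(1+\delta,-\delta)$ in the second. By induction,

$$u^{k+1}=\lambda^k=R_{k+1}\,(p_{k+1},\,1-p_{k+1}).$$

The bracket in (1) is therefore zero, so this is an exact classical run. Each iterate violates a constraint by $1+\delta$, and $R_k\to\infty$. □

The boundedness argument in [18] omits from the stationarity equation the constraints with $g_i(\bar x)<0$. That step requires prior control of $u_i^k/\rho_k$, and in the run above the omitted multipliers diverge. The same can happen when the subproblems leave no choice.

**Example 5** Let $\rho_{k+1}=\gamma\rho_k$ with $\gamma>1$. Take $\mathbf X=[-1,1]$, $F=0$, $B=\gamma^2+\gamma/2-1/2$, and

$$g(x)=(Bx_+-\tfrac12,\ Bx_--\tfrac12),\qquad z^+=(\gamma+\tfrac12,\,1),\qquad z^-=(1,\,\gamma+\tfrac12).$$

The matrix with rows $z^++g(x)$ and $z^-+g(x)$ has positive entries and a positive determinant. Hence the two equations

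$$(z^\pm+g(x))^Ta(x)=x\pm1$$

define a continuous map $a:\mathbf X\to\Re^2$, and Cramer's rule gives $a_1>0>a_2$. Let $G(x,y)=g(x)+(y-x)a(x)$. The origin is a solution, and the EMFCQ holds everywhere with $d=-x$.

If $u^k=\rho_kz^\pm$, the map of the $k$-th VI is $x\mapsto\rho_k(x\pm1)$, which is affine and strongly monotone. The unique solution is $x^k=\mp1$, and it gives $\lambda^k=\rho_{k+1}z^\mp$. Thus the only exact classical run from $u^0=\rho_0z^+$ alternates between two infeasible points, and its multipliers diverge. □

## 4 Convergence under a relaxed Slater condition

At an infeasible point $x$, the EMFCQ does not ensure that $K(x)$ is nonempty. The next assumption does. It also permits linear equations, written as pairs of inequalities, which violate the EMFCQ at every feasible point.

**Relaxed Slater assumption.** There are index sets $\mathcal A\subseteq\{1,\dots,m\}$ and $\mathcal B\subseteq\{1,\dots,\ell\}$ such that:

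- $G_i(x,y)=a_i^Ty-\beta_i(x)$ with a constant vector $a_i$ for $i\in\mathcal A$, and $H_j$ is affine for $j\in\mathcal B$;
- for every $x\in\mathbf X$, some $y\in K(x)$ satisfies $G_i(x,y)<0$ for all $i\notin\mathcal A$ and $H_j(y)<0$ for all $j\notin\mathcal B$.

Under this assumption the set of Lagrange multipliers may be unbounded. To control the update, we construct a function that stays within a constant of $\|\cdot\|^2$ and does not increase along a classical run. The resulting bound is reminiscent of Meshulam's theorem on successive projections [17, 2], although that theorem is not used.

We rely on Hoffman's bound [10]: for each matrix $A$ there is a constant $h$ such that $\operatorname{dist}(z,\{y:Ay\le b\})\le h\|(Az-b)_+\|$ for all $z$ and all $b$ for which the system is consistent.

**Lemma 6** Let $C_1,\dots,C_N$ be polyhedral cones in $\Re^m$, and let $D>0$. There exist a constant $c_0$ and a function $V$ with $\|z\|^2\le V(z)\le\|z\|^2+c_0$ for all $z$, such that $V(\lambda)\le V(u)$ whenever some index $\alpha$ satisfies

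(i) $\mu^T(\lambda-u)\le0$ for all $\mu\in C_\alpha$;

(ii) $\operatorname{dist}(\lambda,C_\alpha)\le D(1+\|\lambda-\mu\|)$ for all $\mu\in\Re^m$ with $\mu^T(\lambda-u)>0$.

*Proof.* For $I\subseteq\{1,\dots,N\}$ let $C_I\equiv\bigcap_{\alpha\in I}C_\alpha$, with $C_\emptyset\equiv\Re^m$. By Hoffman's bound, there is a constant $h$ such that, for all $z$, $I$ and $\alpha$,

$$\operatorname{dist}(z,C_I\cap C_\alpha)\le h\,[\operatorname{dist}(z,C_I)+\operatorname{dist}(z,C_\alpha)].$$

Define nonnegative numbers $d_j$ by $d_0=0$ and $d_{j+1}^2=d_j^2+h^2[d_j+D(1+d_j)]^2+1$. Set

$$V(z)\equiv\max_I\max_{\mu\in C_I}\big[d_{|I|}^2+2\mu^Tz-\|\mu\|^2\big]=\|z\|^2+\max_I\big[d_{|I|}^2-\operatorname{dist}(z,C_I)^2\big].$$

The stated bounds on $V$ hold with $c_0=d_N^2$.

Let $(I,\mu)$ attain the maximum at $z=\lambda$, and put $j=|I|$. Comparison with the empty index set gives $\|\lambda-\mu\|\le d_j$. Suppose that $\mu^T(\lambda-u)>0$. Then $\alpha\notin I$ by (i), and (ii) yields

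$$\operatorname{dist}(\lambda,C_{I\cup\{\alpha\}})\le h\,[d_j+D(1+d_j)].$$

Using the index set $I\cup\{\alpha\}$, we obtain $V(\lambda)\ge\|\lambda\|^2+d_j^2+1$. This contradicts the choice of $I$, which gives $V(\lambda)\le\|\lambda\|^2+d_j^2$. Hence $\mu^T\lambda\le\mu^Tu$, and

$$V(\lambda)\le d_j^2+2\mu^Tu-\|\mu\|^2\le V(u).\qquad\square$$

**Theorem 7** Under the relaxed Slater assumption, consider a classical run with arbitrary positive parameters $\rho_k$. There is a constant $c_0$, depending only on $(F,G,H)$ and $\sup_k\|e^k\|$, such that with $R\equiv(\|u^0\|^2+c_0)^{1/2}$, for all $k$,

$$\|u^k\|\le R,\qquad \|g(x^k)_+\|\le\frac{2R}{\rho_k},\qquad \max_{y\in K(x^k)}(x^k-y)^TF(x^k)\le\frac{R^2}{2\rho_k}+\Delta\|e^k\| .$$

If $\rho_k\to\infty$, at any rate, then every accumulation point of $\{x^k\}$ solves the QVI.

*Proof.* We first make the strict inequalities uniform. Let $\bar x\in\mathbf X$, and let $\bar y$ be the point supplied by the assumption. The linear system indexed by $\mathcal A$ and $\mathcal B$ is consistent for every $x\in\mathbf X$. By Hoffman's bound, it has solutions that tend to $\bar y$ as $x\to\bar x$ in $\mathbf X$. Continuity and compactness then give $\delta>0$ such that each $K(x)$, $x\in\mathbf X$, contains a point $y(x)$ at which all constraints outside $\mathcal A$ and $\mathcal B$ have value at most $-\delta$.

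Fix $k$ and omit it from the notation. The nonaffine constraints of $\mathbf X$ hold strictly at a point of $\mathbf X$, so (1) has Karush–Kuhn–Tucker (KKT) multipliers [19, Theorems 28.2 and 28.3]. Thus some $\eta\ge0$ satisfies $\eta^TH(x)=0$ and

$$F(x)+e+\sum_i\lambda_i\nabla_yG_i(x,x)+\sum_j\eta_j\nabla H_j(x)=0. \tag{6}$$

Let $s\equiv\sum_{i\notin\mathcal A}\lambda_i+\sum_{j\notin\mathcal B}\eta_j$. Multiplying (6) by $y(x)-x$ and using convexity, we find

$$\lambda^Tr=\lambda^Tg(x)\le L\Delta-\delta s. \tag{7}$$

For $P\subseteq\mathcal A$ and $Q\subseteq\mathcal B$, let $C_{P,Q}$ consist of the vectors $\mu\in\Re^m_+$ supported on $P$ for which

$$\sum_{i\in P}\mu_ia_i+\sum_{j\in Q}\nu_j\nabla H_j=0\quad\text{for some }\nu\ge0. \tag{8}$$

These are finitely many polyhedral cones, independent of $k$. We verify conditions (i) and (ii) of Lemma 6 for $P=\{i\in\mathcal A:\lambda_i>0\}$ and $Q=\{j\in\mathcal B:\eta_j>0\}$.

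Let $\mu\in C_{P,Q}$, with $\nu$ as in (8). The affine function $y\mapsto\mu^TG(x,y)+\sum_{j\in Q}\nu_jH_j(y)$ is constant. Its value at $x$ is $\mu^Tr$, and its value at $y(x)$ is nonpositive. Since $\lambda-u=\rho r$, this proves (i).

By (6), the nonnegative vector $(\lambda_P,\eta_Q)$ satisfies the equation in (8) with a residual bounded by a constant times $1+s$. The components of $\lambda$ outside $P$ sum to at most $s$. Hoffman's bound therefore gives

$$\operatorname{dist}(\lambda,C_{P,Q})\le c_1(1+s),$$

where $c_1$ depends only on the problem and $L$. Since $u\ge0$, we have $|r_i|\le|g_i(x)|$, and so $\|r\|\le\Gamma$. If $\mu\in\Re^m$ satisfies $\mu^Tr>0$, then (7) implies

$$\delta s\le L\Delta+\Gamma\|\lambda-\mu\|.$$

This proves (ii), with $D$ depending only on the problem and $L$.

Lemma 6 now shows that $V(u^k)$ is nonincreasing, whence $\|u^k\|\le R$. The other two estimates follow from Lemma 1, and the last assertion follows from Lemma 2(a). □

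## 5 Convergence without a constraint qualification

We now assume only stability, so the QVI need not have Lagrange multipliers. Besides schedules, we consider the adaptive rule of [16, Algorithm 5.1]. For fixed $\tau\in(0,1)$ and $\gamma>1$, it sets

$$\rho_{k+1}=\begin{cases}\rho_k&\text{if }k=0\text{ or }\|r^k\|\le\tau\|r^{k-1}\|,\\ \gamma\rho_k&\text{otherwise.}\end{cases} \tag{9}$$

The next lemma controls the multipliers relative to the penalty parameter. An estimate of this kind, for a conditional multiplier update in nonlinear programming, goes back to Conn, Gould and Toint [6].

**Lemma 8** Let $\{\rho_k\}$ be a schedule that satisfies $\sup\sigma_k<\infty$ or is generated by (9), and let $0<p\le1$. If $\|\lambda^k\|\le\|u^k\|+o(\rho_k^p)$, then $\|u^k\|=o(\rho_k^p)$.

*Proof.* Choose $\varepsilon_k\downarrow0$ with $\|\lambda^k\|\le\|u^k\|+\varepsilon_k\rho_k^p$. Then

$$b_{k+1}\le b_k+\varepsilon_k\rho_k^p. \tag{10}$$

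Suppose that $\sigma_k\le\bar\sigma$ for all $k$, and put $q=\bar\sigma/(1+\bar\sigma)$. Then $S_k\le qS_{k+1}$, so $\rho_j\le S_{j+1}\le\bar\sigma q^{k-1-j}\rho_k$ for $j<k$. Consequently,

$$\frac{b_k}{\rho_k^p}\le\frac{b_0}{\rho_k^p}+\bar\sigma^p\sum_{j<k}\varepsilon_jq^{p(k-1-j)}\to0 .$$

Now suppose that (9) is used. Fix an integer $J$ such that $\beta\equiv\tau^J/(1-\tau)$ satisfies $1+2\beta<\gamma^p$. Let $s,\dots,t$ be a maximal block of indices on which $\rho_k$ has a constant value $\rho$. For $s\le k<t$, the test in (9) gives

$$b_{k+1}-b_k\le\rho\|r^k\|\le\tau^{k-s}\|\lambda^s-u^s\|\le\tau^{k-s}(2b_s+\varepsilon_s\rho^p).$$

Use (10) for $k<s+J$ and for $k=t$, and use the last estimate for the other indices in the block. This yields

$$b_k\le(1+2\beta)b_s+(J+1+\beta)\varepsilon_s\rho^p,\qquad s\le k\le t+1. \tag{11}$$

Since $\rho_{t+1}=\gamma\rho$, the values of $b_k/\rho_k^p$ at the starts of successive blocks contract by the factor $(1+2\beta)\gamma^{-p}<1$, up to a vanishing error. Hence they tend to zero, and (11) extends this to all $k$. □

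Slower growth is possible under an error bound. A *modulus* is a continuous, concave, increasing bijection $\omega$ of $[0,\infty)$. We say that the QVI has *modulus $\omega$* if every point of $\mathbf X$ is stable and, for some constant $C$,

$$\operatorname{dist}(x,K(x))\le C\,\omega(\|g(x)_+\|),\qquad\forall\,x\in\mathbf X .$$

Let $t(\rho)$ be the unique positive root of $\rho t^2=\omega(t)$, and put

$$w(\rho)\equiv\omega(t(\rho)),\qquad T_k\equiv\sum_{j<k}\rho_jw(\rho_j).$$

Both $t(\rho)$ and $w(\rho)$ decrease to zero as $\rho\to\infty$.

**Theorem 9** The following statements hold for every run.

(a) For any schedule, the set $\kappa\equiv\{k:\|u^k\|^2\le\|\lambda^k\|^2+M^2+1\}$ is infinite, and every stable accumulation point of $\{x^k:k\in\kappa\}$ solves the QVI.

(b) Let $\{\rho_k\}$ be a schedule with $\sup\sigma_k<\infty$, or let it be generated by (9). If all accumulation points of $\{x^k\}$ are stable, then all of them solve the QVI.

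(c) If the QVI has modulus $\omega$ and $\{\rho_k\}$ is a schedule with $T_k=o(\rho_k)$, then all accumulation points of $\{x^k\}$ solve the QVI.

*Proof.* (a) If $k\notin\kappa$, then (2) gives $\|u^{k+1}\|^2<\|u^k\|^2-1$. This cannot hold for all large $k$, so $\kappa$ is infinite. Lemma 2(b) applies along $\kappa$.

(b) Suppose first that (9) leaves $\rho_k$ eventually constant. Then $\sum_k\rho_k\|r^k\|<\infty$, so $\{b_k\}$ and $\{\lambda^k\}$ are bounded. Lemma 2(a) finishes this case.

Let $\rho_k\to\infty$. Stability and compactness imply that $K(x^k)\neq\emptyset$ for all large $k$. Take for $y$ in (4) the projection of $x^k$ onto $K(x^k)$. With (3), this gives

$$\|\lambda^k\|^2-\|u^k\|^2\le2L\rho_k\operatorname{dist}(x^k,K(x^k))-\rho_k^2\|r^k\|^2. \tag{12}$$

In particular, $\|\lambda^k\|\le\|u^k\|+(2L\Delta\rho_k)^{1/2}$. Lemma 8 with $p=1$ yields $u^k/\rho_k\to0$, and hence $r^k\to0$. Thus every accumulation point $\bar x$ belongs to $K(\bar x)$.

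Stability, applied with $y=\bar x$ along convergent subsequences, now shows that $\operatorname{dist}(x^k,K(x^k))\to0$. By (12), $\|\lambda^k\|\le\|u^k\|+o(\rho_k^{1/2})$. Lemma 8 with $p=1/2$ gives $\|u^k\|^2=o(\rho_k)$, and Lemma 2(b) applies.

(c) Write $\|r^k\|=s\,t(\rho_k)$. Concavity and monotonicity give $\omega(\|r^k\|)\le\max(1,s)\,w(\rho_k)$. The right side of (12) is therefore at most

$$\rho_kw(\rho_k)\,[\,2LC\max(1,s)-s^2\,]\le C'\rho_kw(\rho_k)$$

for a constant $C'\ge0$. Hence $b_k^2\le b_0^2+C'T_k=o(\rho_k)$, and Lemma 2(b) applies. □

If $\|u^k\|\le M$ for all $k$, then $\kappa$ contains every index. Part (a) then reduces to the known result for bounded multipliers; compare [16, Section 6]. In general, it identifies the iterates to retain by a computable test. In part (b), stability at a single accumulation point is not enough to make that point a solution, by Theorem 4(a).

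For $\omega(t)=t^\theta$ with $0<\theta\le1$, we have $w(\rho)=\rho^{-\theta/(2-\theta)}$. The schedule $\rho_k=(k+1)^a$ then satisfies the condition in (c) exactly when $a>(2-\theta)/\theta$.

### 5.1 Necessity of the growth conditions

In the following construction, steps orthogonal to the current multiplier increase its norm at the rate that (12) permits. Once the norm is of order $\sqrt{\rho_k}$, the subproblem acquires a solution near a point that does not solve the QVI.

**Theorem 10** Let $\{\rho_k\}$ be a schedule.

(a) Let $\omega$ be a modulus with $\limsup T_k/\rho_k>0$. There are a QVI with modulus $\omega$ and an exact classical run with $u^0=0$ having an accumulation point that is not a solution.

(b) If $\sup\sigma_k=\infty$, the same failure occurs for some QVI for which every point of $\mathbf X$ is stable.

*Proof.* (a) Choose $\varepsilon>0$ with $\varepsilon^2\le1/2$, $4\varepsilon\le\sqrt{\rho_0}$ and $32\varepsilon^2<\limsup T_k/\rho_k$. Write $x=(\xi,\varphi,f)$, and let

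$$\mathbf X=[-2,w(\rho_0)]\times[-\pi/4,3\pi/4]\times[\varepsilon^2,1],\qquad F(x)=(-f,0,0).$$

Put $v(\varphi)=(\cos\varphi,\sin\varphi)$; its larger component is at least $1/\sqrt2$. Let $p(\xi)$ be the projection of $\xi$ onto $[-1,0]$, and let $h(\xi)=(2+\xi)(-1-\xi)$. Since $\omega^{-1}$ is convex, $\chi(\xi)\equiv\omega^{-1}(\xi)/\xi$ extends continuously to $\xi=0$. Define the continuous map

$$c(x)=\begin{cases}\chi(\xi)\,v(\varphi)&\text{if }\xi\ge0,\\ (1+\xi)\,\chi(0)\,v(\varphi)&\text{if }-1\le\xi\le0,\\ h(\xi)\,(1,1)&\text{if }\xi\le-1,\end{cases}$$

and the four constraints

$$G_i(x,y)=c_i(x)\,(y_1-p(\xi)),\quad i=1,2,$$

$$G_3(x,y)=y_1-\max(\xi,p(\xi)),\qquad G_4(x,y)=\min(\xi,p(\xi))-y_1 .$$

Inspection of the three ranges of $\xi$ gives

$$K(x)=\{y\in\mathbf X:\min(\xi,0)\le y_1\le p(\xi)\}.$$

Thus every point is stable and $\operatorname{dist}(x,K(x))=\xi_+$. For $\xi>0$ we have $\|g(x)_+\|\ge\omega^{-1}(\xi)/\sqrt2$. The QVI therefore has modulus $\omega$, with $C=\sqrt2$.

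Since $g_3,g_4\le0$ on $\mathbf X$, the last two multipliers remain zero, and we regard $u^k$ and $\lambda^k$ as vectors in $\Re^2_+$. A point $x\in\mathbf X$ solves the $k$-th VI whenever

$$f=c(x)^T\big(u^k+\rho_k(\xi-p(\xi))\,c(x)\big)_+. \tag{13}$$

The right side does not depend on $f$. We choose $x^k$ according to two cases.

*Case 1: $\|u^k\|<4\varepsilon\sqrt{\rho_k}$.* Take $\xi=w(\rho_k)$. The vectors $v(\varphi)$ cover a half circle, so we can choose $\varphi$ with $v\equiv v(\varphi)$ orthogonal to $u^k$. With $s\equiv\rho_kt(\rho_k)$, we have

$$c(x)=v/s,\qquad \lambda^k=(u^k+sv)_+,\qquad s^2=\rho_kw(\rho_k).$$

The piecewise linear function $q(z)\equiv v^T(u^k+zv)_+$ vanishes at $z=0$ and has slopes in $[1/2,1]$ for $z>0$. Hence (13) holds with the admissible value $f=q(s)/s\in[1/2,1]$. Since $2q(z)$ is the derivative of $\|(u^k+zv)_+\|^2$,

$$\|u^{k+1}\|^2\ge\|u^k\|^2+\tfrac12\rho_kw(\rho_k). \tag{14}$$

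*Case 2: $\|u^k\|\ge4\varepsilon\sqrt{\rho_k}$.* Take $\varphi=0$ and $f=\varepsilon^2$. Let $\xi_k\in[-2,-3/2]$ satisfy $h(\xi_k)=\varepsilon/\sqrt{\rho_k}$. The right side of (13) is zero at $\xi=-2$. At $\xi=\xi_k$ it is at least

$$h(\xi_k)\big(\|u^k\|-2\rho_kh(\xi_k)\big)\ge2\varepsilon^2 .$$

By continuity, we can choose $\xi\in[-2,\xi_k]$ so that (13) holds.

If Case 1 held for all large $k$, then (14) would give $T_k/2\le16\varepsilon^2\rho_k+O(1)$, contrary to the choice of $\varepsilon$. So Case 2 occurs infinitely often. Since $\xi_k\to-2$, the point $\bar x=(-2,0,\varepsilon^2)$ is an accumulation point. It is not a solution, because $y=(-1,0,\varepsilon^2)$ belongs to $K(\bar x)$ and $(y-\bar x)^TF(\bar x)=-\varepsilon^2$.

(b) Choose $k_1<k_2<\cdots$ with $\sigma_{k_i}\ge2^i$, and consider the modulus

$$\omega(t)=t+\sum_{i\ge1}2^{-i}\min(1,\rho_{k_i}t).$$

From $\omega(t)\ge t$ we get $t(\rho)\ge1/\rho$, and so $w(\rho_{k_i})\ge2^{-i}$. Since $w$ is decreasing, $T_{k_i}/\rho_{k_i}\ge\sigma_{k_i}w(\rho_{k_i})\ge1$. Part (a) applies. □

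All constraints in this construction are affine in $y$. It follows that Theorem 7 fails if the vectors $a_i$ are allowed to depend on $x$.

## 6 Specialization to generalized Nash games

Suppose that player $\nu$ minimizes $\theta_\nu(x^{-\nu},\cdot)$ subject to $g^\nu(x)\le0$ and $h^\nu(x^\nu)\le0$. We assume that these functions are convex and differentiable in $x^\nu$, and that they and their gradients in $x^\nu$ are jointly continuous. The generalized Nash equilibria (GNEs) are the solutions of the QVI with

$$F(x)=(\nabla_{x^\nu}\theta_\nu(x))_\nu,\qquad G(x,y)=(g^\nu(x^{-\nu},y^\nu))_\nu,\qquad H(y)=(h^\nu(y^\nu))_\nu .$$

Conversely, every QVI defines a two-player game. Player 1 minimizes $F(x^2)^Tx^1$ over $x^1\in K(x^2)$, and player 2 minimizes $\frac12\|x^2-x^1\|^2$ over $x^2\in\mathbf X$. Player 2 always copies player 1. The equilibria and exact runs of the game are therefore the diagonal copies of the solutions and exact runs of the QVI, and the failures above also occur for games.

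The existence theorem [18, Theorem 2] assumes that $\mathbf X$ is nonempty and compact, that $K(x)\neq\emptyset$ on $\mathbf X$, and that each player $\nu$ satisfies the sequentially bounded constraint qualification:

(SBCQ) Along every bounded sequence of strategy profiles in which player $\nu$ plays a best response, that player's KKT multipliers exist and can be chosen bounded.

These assumptions also yield convergence of the penalty method, with an exact growth threshold.

**Theorem 11** For a schedule $\{\rho_k\}$, the following are equivalent.

(a) $k/\rho_k\to0$.

(b) For every game satisfying the assumptions just listed and every run with $\|e^k\|=O(1/\rho_k)$, all accumulation points of $\{x^k\}$ are GNEs.

*Proof.* Assume (a), and put $\Theta(x,y)\equiv\sum_\nu\theta_\nu(x^{-\nu},y^\nu)$. Let $y^k\in K(x^k)$ collect best responses to $x^k$. The SBCQ and convexity give a constant $\Lambda$ such that

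$$\Theta(x^k,y^k)\le\Theta(x^k,z)+\Lambda\|G(x^k,z)_+\|,\qquad\forall\,z\in\mathbf X,\ \forall\,k.$$

The convex function $\Theta(x^k,\cdot)$ has gradient $F(x^k)$ at $x^k$. Hence (4) with $y=y^k$ implies

$$\zeta_k\le\Theta(x^k,z)-\Theta(x^k,x^k)+\Lambda\|G(x^k,z)_+\|+\Delta\|e^k\|,\qquad\forall\,z\in\mathbf X. \tag{15}$$

Taking $z=x^k$ and using Lemma 1, we obtain

$$\|\lambda^k\|^2-\|u^k\|^2\le2\Lambda\rho_k\|r^k\|-\rho_k^2\|r^k\|^2+2\Delta\rho_k\|e^k\|\le\Lambda^2+2\Delta\rho_k\|e^k\|.$$

Thus $\|u^k\|^2$ and $\|\lambda^k\|^2$ are $O(k)=o(\rho_k)$. It follows that $r^k\to0$ and, by (3), that $\liminf\zeta_k\ge0$. Every accumulation point $\bar x$ is therefore feasible. Passing to the limit in (15) gives $\Theta(\bar x,z)\ge\Theta(\bar x,\bar x)$ for all $z\in K(\bar x)$, so $\bar x$ is a GNE.

If (a) fails, apply Theorem 10(a) with $\omega(t)=t$, for which $T_k=k$ and $\chi\equiv1$. Form the associated two-player game. Only the SBCQ remains to be checked, and player 2 can use zero multipliers.

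Let $(\xi,\varphi,f)$ be the projection of $x^2$ onto $\mathbf X$. The best responses of player 1 have first coordinate $p(\xi)$. If $\xi\le0$, assign the multiplier $f\le1$ to $G_3$. If $\xi>0$, assign $f/v_i\le\sqrt2$ to $G_i$, where $v_i$ is the larger component of $v(\varphi)$. With all other multipliers zero, the KKT conditions hold. Hence the SBCQ holds and (b) fails. □

### 6.1 Remedial multi-leader-follower models

In the remedial models of [18, Section 4.1], each of two leaders chooses a strategy together with an anticipated response of the followers. Under the assumptions of [18, Theorem 5], the strategy sets are nonempty polytopes and each objective is convex in that leader's variables. The two partial response maps have polyhedral graphs, and their values on the strategy sets are nonempty and uniformly bounded.

Describe the two graphs by linear inequalities and penalize these. Let $\mathbf X$ be the product of the strategy sets and of boxes containing all partial responses.

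**Corollary 12** Consider such a model, and assume that the leaders' objectives and their partial gradients are continuous. Every classical run has bounded multipliers and satisfies the estimates of Theorem 7. If $\rho_k\to\infty$, every accumulation point yields a remedial leader-follower Nash equilibrium.

*Proof.* All constraints are linear with constant coefficients, and $K(x)\neq\emptyset$ on $\mathbf X$. The relaxed Slater assumption holds with $\mathcal A$ and $\mathcal B$ containing all indices, so Theorem 7 applies. □
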